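\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\bH}{\mathbf{H}}

\title{Learning the best constant trading thresholds\\ with bounded regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A threshold strategy buys an asset below one level and sells it above another. Lovas and R\'asonyi
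proved that its gains are ergodic and proposed to optimize the two levels adaptively.

We solve this problem for bounded, centred, (hidden) Markovian price increments satisfying a minorization
condition. The thresholds range over a compact set, and the reward of a trade is bounded and of bounded
variation in the holding time. We construct a strategy which does not know the transition kernel and whose
expected total reward after $n$ trades is within a constant of that of the best constant thresholds.
The constant is uniform in $n$ and over the model class. The objective need not be smooth or concave, and its
maximizer need not be unique. A variant has the same guarantee at every calendar horizon.

We also give an example with i.i.d.\ increments in which every method that learns only from
a bounded price window has worst-case cumulative suboptimality of order at least $\sqrt n$.
This applies to Kiefer--Wolfowitz schemes with bounded iterates.
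\end{abstract}

\section{Introduction}\label{sec:intro}

An investor who wants to buy low and sell high has to decide what ``low'' and ``high'' mean. The best choice
depends on the law of the price, which is unknown and has to be learned while trading.

Lovas and R\'asonyi \cite{lr} formulated this as an ergodic control problem: maximize the long-run average utility
per trade over the two thresholds. For Markovian martingale increments satisfying minorization and boundedness
conditions, they proved that this average exists when the thresholds are fixed. They left the optimization
open and suggested the Kiefer--Wolfowitz algorithm for it.

We show that in their trading model, with thresholds in a compact set, \emph{the total cost of not knowing the
model is bounded}. A single explicit strategy earns, in expectation, as much as the best constant thresholds,
up to a constant which depends neither on the number of trades nor on the particular kernel.
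We keep boundedness and minorization, but the driving chain may be hidden and the martingale
property is weakened to zero stationary mean.

The reason is null recurrence. It takes about $n^2$ time steps to make $n$ trades, since the price spends most of
the time far from the thresholds. That time is informative, because the long-run reward does not change when both
thresholds are shifted. A backtest run at all price levels at once thus has error of order
$1/n$ after $n$ trades. This rate cannot be improved, and summing it gives $\log n$. We remove the logarithm with a
randomized selection rule whose losses telescope.

Section \ref{sec:backtest} introduces the model and states a concentration inequality for the backtest.
Section \ref{sec:trading} describes the strategy, gives the main theorems and compares them with earlier work.
Lower bounds are presented in Section \ref{sec:lower}. The proofs are collected in Section \ref{sec:proofs}, and
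Section \ref{sec:con} lists some remaining questions.

\section{Backtesting at all levels}\label{sec:backtest}

Let $(Y_n)_{n\in\N}$ be a time-homogeneous Markov chain on a standard Borel space $\mathcal Y$, with kernel $P$ and
arbitrary initial law. For a measurable $x:\mathcal Y\to[-M,M]$ put
\[
X_n:=x(Y_n),\qquad S_0:=0,\qquad S_n:=X_1+\ldots+X_n.
\]
Only $S$ is observed.

\begin{assumption}\label{as:minor}
There are $\alpha,h>0$ and a probability $\nu$ on $\mathcal Y$ such that $P(y,\cdot)\ge\alpha\nu$ for all
$y\in\mathcal Y$, and $x$ is uniformly distributed on $[-h,h]$ under $\nu$.
\end{assumption}

By Doeblin's theorem, $P$ has a unique invariant probability $\pi_*$, and the total variation distance between
$P^n(y,\cdot)$ and $\pi_*$ is at most $(1-\alpha)^n$.

\begin{assumption}\label{as:mean}
$\int x\,\dint\pi_*=0$.
\end{assumption}

Both assumptions are in force throughout. The trading model of \cite[Section 3]{lr} is the case where $Y=X$ and
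$Px=0$.

Fix $W>0$. For a \emph{level} $a\in\R$ and a \emph{width} $w\in[0,W]$, the strategy $(a,w)$ buys at the times
$T_n$ and sells at the times $L_n$, $n\ge1$, where $L_0:=\min\{k\ge0:S_k>a+w\}$ and
\[
T_n:=\min\{k>L_{n-1}:S_k<a\},\qquad L_n:=\min\{k>T_n:S_k>a+w\}.
\]
These times are a.s.\ finite by Lemma \ref{lem:basic}. The convention $L_0=0$ of \cite{lr} adds at most one
initial trade. The $n$th trade earns the reward
\[
\phi_n=\phi_n(a,w):=\phi(S_{L_n}-S_{T_n},L_n-T_n),
\]
where $\phi:[0,\infty)\times\{1,2,\ldots\}\to\R$ is measurable. Note that $w<S_{L_n}-S_{T_n}\le w+2M$.
Our last standing assumption concerns $\phi$.

\begin{assumption}\label{as:reward}
With the convention $\phi(g,0):=0$,
\[
\|\phi\|:=\sum_{m\ge1}\ \sup_{0\le g\le W+2M}|\phi(g,m)-\phi(g,m-1)|<\infty.
\]
\end{assumption}

The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise,
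\emph{they depend only on $M,\alpha,h,W$ and an upper bound for $\|\phi\|$}. We write $\|\cdot\|_q$ for the norm of
$L^q(\P)$. Let
\[
\ell_t(a):=\#\{1\le l\le t:\ S_l\in[a,a+1)\},\qquad o_n:=\ell_{L_n}(a)-\ell_{L_{n-1}}(a).
\]
The next lemma is a version of the ergodic theorem of \cite{lr} with uniform constants.

\begin{lemma}\label{lem:J}
For each $w\in[0,W]$ there are numbers $J(w)$ and $\lambda(w)\in[c,C]$, independent of $a$ and of the law of
$Y_0$, such that
\[
|\E\phi_n-J(w)|+|\E o_n-1/\lambda(w)|\le Ce^{-cn}.
\]
Moreover, $n^{-1}\sum_{j=1}^n\phi_j\to J(w)$ almost surely.
\end{lemma}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

Thus $J(w)$ is the reward per trade, and $R(w):=\lambda(w)J(w)$ is the reward per unit of occupation time.
Since $\int_\R\ell_t(a)\,\dint a=t$, a natural estimator of $R(w)$ is the \emph{backtest}
\begin{equation}\label{eq:backtest}
B_t^\phi(w):=\frac1t\int_\R\ \sum_{n\ge1:\,L_n(a,w)\le t}\phi_n(a,w)\,\dint a.
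\end{equation}
The integrand is a compactly supported step function with jumps only at the points $S_l$ and $S_l-w$, $l\le t$.
So \eqref{eq:backtest} is a finite sum which can be computed from $S_0,\ldots,S_t$. For the reward $\phi\equiv1$
we obtain an estimator $B^1_t(w)$ of $\lambda(w)$.

\begin{theorem}\label{thm:backtest}
Under Assumptions \ref{as:minor}, \ref{as:mean} and \ref{as:reward}, the error
$Z^\phi_t(w):=\sqrt t\,(B^\phi_t(w)-R(w))$ satisfies
\[
\|Z^\phi_t(w)\|_q\le Cq^{1/2},\qquad \|Z^\phi_t(w)-Z^\phi_t(w')\|_q\le Cq^{3/4}|w-w'|^{1/48}
\]
for all $t\ge1$, $q\ge2$ and $w,w'\in[0,W]$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

The value $1/48$ plays no role. What we need is that the powers of $q$ are less than one and that no power of
$\log t$ is lost, although the holding times are heavy-tailed and trades at different levels overlap.

\section{Trading with adaptive thresholds}\label{sec:trading}

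As in \cite{lr}, let the price be $\mu t+S_t$, where the trend $\mu$ is known and the thresholds refer to $S$.
The admissible pairs $(a,w)$ form the set $\Theta:=[-W,W]\times[0,W]$. It covers all thresholds
$\underline\theta<0<\overline\theta$ with $\overline\theta-\underline\theta\le W$.

\begin{example}
The objective of \cite{lr} corresponds to $\phi(g,d)=u(g+\mu d)-p(d)$, where $\mu\ge0$ and the utility $u$ and the
penalty $p$ are non-decreasing and bounded above. Assumption \ref{as:reward} holds for all these rewards. This is
clear for $\mu=0$. For $\mu>0$, the $m$th difference of the $u$-term, $m\ge2$, lies between $0$ and
$u(W+2M+\mu m)-u(\mu(m-1))$, which is summable. Log-prices are covered by replacing $u$ with $u\circ\exp$.
If $\mu=0$, then $u$ may be any locally bounded measurable function.
\end{example}

We first explain how a width is selected. Let $\G_k:=\{jW4^{-k}:0\le j<4^k\}$, and let $f:\G_k\to\R$ be a score.
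The points of $\G_k$ are the left endpoints of the dyadic subintervals of $[0,W)$ of depth $2k$. For such an
interval $I$, let $V_f(I)$ be the value of $f$ at its left endpoint. For a dyadic interval $I$ of depth $d<2k$
with halves $I',I''$, define recursively
\begin{equation}\label{eq:softmax}
V_f(I):=\frac1{\gamma_d}\log\frac{e^{\gamma_dV_f(I')}+e^{\gamma_dV_f(I'')}}2,\qquad\gamma_d:=(d+1)^2.
\end{equation}
Start from $[0,W)$ and move from each $I$ to $I'$ or $I''$, with probabilities proportional to the two exponentials in
\eqref{eq:softmax}. Let $\pi_f$ be the law of the point of $\G_k$ reached after $2k$ moves.

Now we define the strategy. Put $\hat w_0:=0$. For $k\ge1$, draw $\hat w_k$ at time $4^k$ from $\pi_{f_k}$, using
independent randomization. The score is one of
\[
\text{(I)}\quad f_k:=2^k\,B^\phi_{4^k}/B^1_{4^k}\quad(0/0:=0),\qquad\qquad
\text{(II)}\quad f_k:=2^kB^\phi_{4^k}.
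\]
Let $\sigma_0:=0$ and $\sigma_k:=\min\{t\ge4^k:S_t>W+k\}$ for $k\ge1$. This sequence is non-decreasing.
\emph{During $(\sigma_k,\sigma_{k+1}]$ the investor follows the strategy $(0,\hat w_k)$.}

None of the strategies $(0,w)$ has an open position at a time $\sigma_k$, so switching interrupts no trade.
There are no exploration periods, and the only inputs are $\phi$, $W$ and the observed prices. We denote by
$\hat L_n$, $\hat\phi_n$ and $w^{(n)}$ the selling time, the reward and the width of the $n$th trade.
Let $J^*:=\sup_{w\in[0,W]}J(w)$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:minor}, \ref{as:mean} and \ref{as:reward}, the strategy with score {\rm(I)} satisfies
\begin{equation}\label{eq:regret}
\sup_{n\ge1}\ \Big|\sup_{(a,w)\in\Theta}\E\sum_{j=1}^n\phi_j(a,w)-\E\sum_{j=1}^n\hat\phi_j\Big|\le C.
\end{equation}
Furthermore,
\begin{equation}\label{eq:pseudo}
\E\sum_{n=1}^\infty\big(J^*-J(w^{(n)})\big)\le C,
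\end{equation}
and $n^{-1}\sum_{j=1}^n\hat\phi_j\to J^*$ almost surely.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

A criterion per trade does not charge for the time between trades, and one might suspect that this is the source
of \eqref{eq:regret}. The next theorem shows that regret is also bounded when the horizon is a fixed date.

\begin{theorem}\label{thm:calendar}
Under Assumptions \ref{as:minor}, \ref{as:mean} and \ref{as:reward}, the strategy with score {\rm(II)} satisfies
\[
\sup_{t\ge1}\ \Big|\sup_{(a,w)\in\Theta}\E\sum_{n\ge1:\,L_n(a,w)\le t}\phi_n(a,w)
-\E\sum_{n\ge1:\,\hat L_n\le t}\hat\phi_n\Big|\le C.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Let $\mu=0$ and let $\phi$ be the gain minus a fixed transaction cost. Then Theorem \ref{thm:calendar} also holds
for expected wealth with the open position marked to market. Indeed, after $L_0$ the unrealized gain is
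$-S_t^-+O(1)$ for every strategy considered. Also $\E[S_t^-\ind_{\{t<L_0\}}]\le C$, because $S_{t\wedge L_0}$ is
bounded above and differs from a martingale by a bounded amount (see the proof of Lemma \ref{lem:basic}).
\end{remark}

Let us compare these results with the literature. The Kiefer--Wolfowitz method suggested in \cite{lr} was analysed in
\cite{rt}. That paper obtains an error of order $n^{-1/5}$ for the maximizer, assuming uniqueness, smoothness of
the objective, mixing, and stability of the mean flow.

For impulse control of an unknown ergodic diffusion, \cite{cs} obtains total regret of order $T^{2/3}$.
Singular control and L\'evy models are treated in \cite{cst}. Logarithmic regret is known in parametric problems,
including Brownian reflection control \cite{pyy} and band trading of a mean-reverting asset \cite{lee}.
In prediction with finitely many stochastic experts, regret can be bounded, but the bound depends on the gap
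between the two best experts \cite{mg}. These papers concern other models, so our theorems do not improve their rates.
We know of no earlier regret bound for the problem of \cite{lr}, and ours needs no gap or curvature condition.

Several ingredients have predecessors. Averaging over levels is an empirical counterpart of starting a random walk from
Lebesgue measure, as in \cite{mv1,mv2}. Overshoots are averaged for estimation purposes in \cite{cst}, and
level-integrated crossing numbers are identified with truncated variation in \cite{loch}. The recursion
\eqref{eq:softmax} is a nested logit \cite{mcf}, and related combinations of exponential weights with chaining appear in
\cite{cggg,aa}. Correcting a reward by a solution of the Poisson equation is standard in adaptive control,
see e.g.\ \cite{lee}. The new steps are Theorem \ref{thm:backtest} and the summability statement of
Lemma \ref{lem:select}.

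\section{Lower bounds}\label{sec:lower}

By a \emph{rule} we mean a possibly randomized choice of $(a_l,w_l)\in\Theta$ for each time $l$, based on the prices
before $l$. Once the price has exceeded the current upper threshold for the first time, the investor buys
whenever no position is open and $S_l<a_l$, and sells whenever a position is open and $S_l>a_l+w_l$.
Again $w^{(n)}$ is the width in force at the $n$th sale. The strategies of Section \ref{sec:trading} are rules.

We call a rule \emph{$K$-local} if its choice is a function only of its randomization and of the following record:
the past prices $S_i$ with $|S_i|\le K$, listed in chronological order, and the rewards $\phi(S_j-S_i,j-i)$ of all
pairs $i<j$ of such times with $S_i\le S_j$. A local rule may simulate any number of strategies with thresholds in
a bounded set. In particular, a Kiefer--Wolfowitz scheme is local if it is updated from the rewards of completed
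trades and its iterates and test points stay in a bounded set.

For $\vartheta\in[1/4,3/4]$, let the $X_n$ be i.i.d.\ under $\P_\vartheta$, uniform on $[-1,1]$ with probability
$\vartheta$ and zero otherwise. These models satisfy the assumptions of \cite{lr} with $M=h=1$ and $\alpha=1/4$.
Write $\Delta_\vartheta(w):=J^*-J(w)$, computed under $\P_\vartheta$.

\begin{theorem}\label{thm:lower}
Let $W=4$. There is a reward $\phi(g,d)=u(g)-p(d)$, with $u,p$ bounded and non-decreasing, for which the
following hold for all $n\ge1$.
\begin{itemize}
\item[\rm(a)] Every rule satisfies $\sup_\vartheta\E_\vartheta\Delta_\vartheta(w^{(n)})\ge c/n$.
\item[\rm(b)] Every $K$-local rule satisfies
$\sup_\vartheta\E_\vartheta\sum_{j=1}^n\Delta_\vartheta(w^{(j)})\ge c_K\sqrt n$, where $c_K>0$ depends only on $K$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

By (b), no local rule can achieve \eqref{eq:pseudo}. By (a), the worst-case losses of the individual trades are not
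summable. The bound \eqref{eq:pseudo} is possible because no single model is a worst case at all scales.

\section{Proofs}\label{sec:proofs}

Let $\F_t$ be generated by $Y_0,\ldots,Y_t$ and by the independent randomization of the investor.
We begin with some fluctuation estimates.

\begin{lemma}\label{lem:basic}
Let $n,m\ge1$ and $q\ge2$. The following statements hold for $S$ and for $-S$, from every starting point $(Y_0,S_0)$.
They therefore also hold conditionally on the past at any finite stopping time.
\begin{itemize}
\item[\rm(a)] $\P(\max_{l\le n}|S_l-S_0|\ge r)\le Ce^{-cr^2/n}$ for $r\ge0$.
\item[\rm(b)] $\P(\max_{l\le n}S_l\le S_0+r)\le C(1+r)/\sqrt n$ for $r\ge0$.
\item[\rm(c)] Let $b\in\R$ and $r\ge1$, and let the elements of $\mathbb T\subset\N$ be at least $m$ apart. The number
of $l\in\mathbb T$ with $\max_{j\le l}S_j\le b$ and $S_l\ge b-r\sqrt m$ has $L^q$-norm at most $Cqr^2$.
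\item[\rm(d)] The expected number of visits to an interval of length $1$ up to time $n$ is at most $C\sqrt n$.
\item[\rm(e)] The number of record times, that is, of $1\le l\le n$ with $S_l>\max_{j<l}S_j$, has $L^q$-norm at most
$Cq\sqrt n$.
\item[\rm(f)] The set $\K_n:=\{0\le k\le n:\max_{k\le l\le n}S_l\le S_k+1\}$ satisfies $\|\#\K_n\|_q\le Cq\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\chi:=\sum_{j\ge1}P^jx$ is bounded by $C_0:=2M/\alpha$. The process $\tilde S_n:=S_n+\chi(Y_n)$ is a
martingale with bounded increments, so (a) follows from Azuma's maximal inequality.

Fix $k_0$ with $k_0h/2>2C_0+2$. Whatever the past, the next $k_0$ increments all lie in $[h/2,h]$ with
probability at least $(\alpha/4)^{k_0}$. The same is true of $[-h,-h/2]$. Hence the martingale
$\tilde S_{jk_0}-\tilde S_0$, $j\in\N$, has bounded increments with conditional variances at least $c$.

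In (b) we may assume $1+r\le\sqrt n$. Let $\tau$ be the exit time of this martingale from $[-\sqrt n,r+2C_0]$.
By optional stopping, it exits at the bottom with probability at most $C(1+r)/\sqrt n$. Optional stopping for its
square then gives $\E\tau\le C(1+r)\sqrt n$. On the event in (b), either the exit is at the bottom or $k_0\tau>n$.
This proves (b).

From every time counted in (c), the level $b$ is exceeded within $Cr^2m$ steps with probability at least $1/2$, by (b).
So the count is stochastically dominated by $Cr^2$ times a geometric variable with parameter $1/2$.

In (d) we may take the interval to be $[0,1]$. If $S_l\in[0,1]$, then each of the events $\tilde S_{l+k_0}>1$ and
$\tilde S_{l+k_0}<-1$ has conditional probability at least $c$. Since $\E|\xi|-|\E\xi|=2\min(\E\xi^+,\E\xi^-)$
for integrable $\xi$, we get
\[
\E\big(|\tilde S_{l+k_0}|\mid\F_l\big)-|\tilde S_l|\ge c\,\ind_{\{S_l\in[0,1]\}}.
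\]
Take expectations and sum over $l\le n$. The left side telescopes to at most $C\sqrt n$.

Let $\Lambda$ be the count in (e). After a record time $l$, the running maximum grows by $X_{l+1}^+$, whose
conditional mean is at least $\alpha h/4$. So $\E\Lambda\le C\sqrt n$ by (a). A record after a stopping time is
also a record of the restarted path. Hence $\P(\Lambda\ge j\lceil2C\sqrt n\rceil)\le2^{-j}$, which gives (e).

In (f) we may assume that $q$ is an integer. By (b) and the Markov property, given times $k_1\le\ldots\le k_q$ all belong
to $\K_n$ with probability at most $\prod_{j=1}^qC(k_{j+1}-k_j+1)^{-1/2}$, where $k_{q+1}:=n$. Summation yields
$\E(\#\K_n)^q\le q!\,(C\sqrt n)^q$.
\end{proof}

We often use (c) with $m=1$, in the following form: before the price passes a given level, the expected time it spends
within a bounded distance of that level is bounded.

\begin{lemma}\label{lem:forget}
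Let $\tau$ be the first passage time above $b$. For any two starting points with $S_0\le b-r$, $r\ge0$, the laws of
$(Y_\tau,S_\tau)$ differ by at most $Ce^{-cr}$ in total variation. The same holds for downward passages.
\end{lemma}

\begin{proof}
Fix $k_1\ge3$ with $(k_1-1)h>M+2$. The density of a sum of $k_1-1$ independent uniform variables on $[0,h]$ is
bounded below on $[1,M+2]$. Apply Assumption \ref{as:minor} $k_1$ times, requiring
$S_{k_1-1}\in[b'+M+1,b'+M+2]$. We obtain the following for every $b'\in\R$:
\begin{equation}\label{eq:common}
\parbox{0.85\linewidth}{for all starting points with $S_0\in[b',b'+M]$, the laws of $(Y_{k_1},S_{k_1})$, restricted
to the event $\{X_1,\ldots,X_{k_1}\in[0,h]\}$, dominate one and the same measure of mass $c$.}
\end{equation}
On this event the path stays in $[b',b'+b_0]$, where $b_0:=M+k_1h$. Therefore the kernel leading from the
first passage above $b'$ to the first passage above $b'+b_0$ contracts total variation by the factor $1-c$.
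Iterate over the levels $b-jb_0$, $j\le r/b_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:J}]
The kernel of the Markov chain $(Y_{L_n},S_{L_n}-a,\phi_n)$, $n\ge1$, does not depend on $a$. No purchase occurs during
non-negative steps that follow a sale. So \eqref{eq:common} with $b'=a+w$ gives Doeblin's condition for this kernel,
with constant $c$.

The variables $\E(\phi_{n+1}\mid\F_{L_n})$ and $\E(o_{n+1}\mid\F_{L_n})$ are bounded functions of
$(Y_{L_n},S_{L_n}-a)$, the second by Lemma \ref{lem:basic}(c). The second is also bounded below by $c$. Indeed, from a
purchase price in $[a-M,a)$ the path reaches $[a,a+1)$, no later than the sale, if it makes a bounded number of steps
in $[(h\wedge1)/2,h\wedge1]$.

Define $J(w)$ and $1/\lambda(w)$ as the invariant means of these two functions. Then, for $n\ge0$ and $j\ge1$,
\begin{equation}\label{eq:mix}
|\E(\phi_{n+j}\mid\F_{L_n})-J(w)|+|\E(o_{n+j}\mid\F_{L_n})-1/\lambda(w)|\le Ce^{-cj}.
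\end{equation}
The last assertion is the law of large numbers for Doeblin chains, see \cite[Theorem 17.0.1]{mt}.
\end{proof}

At time $i$, a strategy $(a,w)$ is in one of the following \emph{modes}: waiting (if $i<L_0$), flat, or long since
a specified time. Let $N_i:=\#\{n\ge1:L_n\le i\}$ and define
\[
F_i=F_i(a,w):=\sum_{n=1}^{N_i}\phi_n-R(w)\ell_i(a),\qquad
H_i=H_i(a,w):=\lim_{n\to\infty}\E\big(F_{L_{N_i+n}}-F_i\mid\F_i\big).
\]
We use the versions given by the Markov kernel, which are jointly measurable in $(a,w)$ and the path.

\begin{lemma}\label{lem:H}
{\rm(a)} The process $F+H$ is a martingale and $|H_i|\le C$. The $n$th term in the definition of $H_i$ differs from
$H_i$ by at most $Ce^{-cn}$.

{\rm(b)} There is a number $H_\infty(w)$ such that $|H_i-H_\infty(w)|\le Ce^{-c(S_i-a)}$ whenever $S_i\ge a$.

{\rm(c)} Let $\phi(g,d)=\psi(g)\ind_{\{d\ge m\}}$ with $|\psi|\le1$, and let $i<j$. If $a$ is at distance $r$ from the
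convex hull of $\{S_i,\ldots,S_j\}$, then $|H_j-H_i|\le Ce^{-cr/\sqrt m}$. The constants do not depend on $m$.
\end{lemma}

\begin{proof}
(a) The term with $n=1$ is bounded by Lemma \ref{lem:basic}(c). We have $F_{L_n}-F_{L_{n-1}}=\phi_n-R(w)o_n$ and
$J(w)-R(w)/\lambda(w)=0$, so \eqref{eq:mix} gives geometric convergence. Since $N_i\le i$, the variable $F_i+H_i$ is the
uniform limit of $\E(F_{L_n}\mid\F_i)$. This gives the martingale property.

(b) We may assume $S_i>a+W+M+1$. Let $\tau$ be the next passage below this level. On $[i,\tau]$ the strategy is
flat and $F$ is constant. Thus $H_i=\E(H_\tau\mid\F_i)$, and $H_\tau$ is a bounded function of $(Y_\tau,S_\tau-a)$.
By Lemma \ref{lem:forget}, the values of $H$ at any two states above $a+r$ differ by at most $Ce^{-cr}$.
The claim follows.

(c) We may assume $r>W+M+1$. If the path lies above $a$, use (b). Otherwise the mode is constant on $[i,j]$, and it is
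either waiting or long. Let $\tau$ be the next passage above $a-M-1$.

In the long mode, replace the reward of the open trade by $\psi$ of its gain. This changes each of $H_i$ and $H_j$ by at
most the probability of a sale within $m$ steps. By Lemma \ref{lem:basic}(a), that probability is at most
$Ce^{-cr^2/m}\le Ce^{-cr/\sqrt m}$.

After the replacement, both quantities are conditional expectations of the same bounded function of
$(Y_\tau,S_\tau)$. This function involves the purchase price, which is the same at times $i$ and $j$.
In the waiting mode no replacement is needed. Lemma \ref{lem:forget} completes the proof.
\end{proof}

Next we compare two widths $w<w'$ with $\delta:=w'-w\le1$. For any quantity $f$ depending on the width, write
$\nabla f:=f(w)-f(w')$. We call $(a+w,a+w']$ the \emph{strip}, and we put
\[
\D_i:=\bigcup_{k\in\K_i}[S_k-w',S_k-w),\qquad\text{where }\K_0:=\{0\}.
\]

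\begin{lemma}\label{lem:width}
If $a\notin\D_i$, then $(a,w)$ and $(a,w')$ are in the same mode at time $i$. Moreover,
\[
|\nabla J|+|\nabla\lambda|+|\nabla R|\le C\delta^{3/4},\qquad
\int_{[z,z+1]\setminus\D_i}|\nabla H_i(a)|\,\dint a\le C\delta^{1/2}\quad\text{for all }z\in\R.
\]
\end{lemma}

\begin{proof}
Both strategies begin in the waiting mode, and both are flat whenever $S>a+w'$. Equal modes remain equal until the strip
is visited. So if the modes differ at time $i$, the strip was visited at some $k\le i$ with
$\max_{k\le l\le i}S_l\le a+w'<S_k+1$. Then $k\in\K_i$ and $a\in\D_i$.

Put $n:=\lceil\delta^{-1/4}\rceil$. Let $\kappa$ be the first visit to the strip after $i$, and let
$\varpi(a):=\P(\kappa\le L_{N_i+n}(a,w)\mid\F_i)$. Starting at time $i$, wait for $2n+1$ alternating passages: above
$z+W+1$, below $z$, above $z+W+1$, and so on. By then every strategy with $a\in[z,z+1]$ has made $n$ further sales.
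The expected number of visits to $[z,z+W+1]$ in this period is at most $Cn$. Each of them is a visit to the strip for a
set of levels $a$ of measure at most $\delta$. Consequently,
\begin{equation}\label{eq:strip}
\int_z^{z+1}\varpi(a)\,\dint a\le Cn\delta.
\end{equation}

If $a\notin\D_i$, the two strategies agree on $[i,\kappa)$. Given $\F_\kappa$, the part of any one $\phi_j$ or $o_j$ that
accrues from time $\kappa$ on has bounded absolute mean, for either strategy. Take $i=0$ and $a\in[1,2]$, so that
$a\notin\D_0$. Then $|\nabla\E\phi_n|+|\nabla\E o_n|\le C\varpi(a)$. Lemma \ref{lem:J} and \eqref{eq:strip} give
\[
|\nabla J|+|\nabla(1/\lambda)|\le C(e^{-cn}+n\delta)\le C\delta^{3/4},
\]
and the first estimate follows.

For general $i$ and $a\notin\D_i$, apply the same comparison to the next $n$ trades and use Lemma \ref{lem:H}(a). This gives
$|\nabla H_i(a)|\le C(e^{-cn}+n\varpi(a)+n|\nabla R|)$. Integrating with \eqref{eq:strip} proves the second estimate.
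\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:backtest}]
We have $\phi(g,d)=\sum_m\psi_m(g)\ind_{\{d\ge m\}}$ with $\psi_m:=\phi(\cdot,m)-\phi(\cdot,m-1)$. By linearity and
Assumption \ref{as:reward}, it suffices to treat $\phi(g,d)=\psi(g)\ind_{\{d\ge m\}}$ with $|\psi|\le1$, provided
that the constants do not depend on $m$. For this reward, Lemma \ref{lem:basic}(b) at the purchase time gives
\begin{equation}\label{eq:Rsmall}
|R(w)|\le C/\sqrt m.
\end{equation}
We write $Z_t$ for $Z_t^\phi$, and we assume $t\ge m$ until the end of Step 4.

\medskip\noindent\emph{Step 1: a block martingale.} For $i<j$ put
\[
\rho_{ij}:=\max_{i\le l\le j}|S_l-S_i|,\qquad
\Phi_{ij}:=\int_\R\sum_{n\ge1:\,i<L_n\le j}\phi_n\,\dint a,\qquad
\bH_{ij}:=\int_\R(H_j-H_i)\,\dint a.
\]
Lemma \ref{lem:H}(c) shows that the last integral converges absolutely and
\begin{equation}\label{eq:Hcrude}
|\bH_{ij}|\le C(\rho_{ij}+\sqrt m).
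\end{equation}
If $j-i\le m$, only a trade which is already open at time $i$ can contribute to $\Phi_{ij}$. This requires
$S_i\le a+w<S_i+\rho_{ij}$, so
\begin{equation}\label{eq:Phicrude}
|\Phi_{ij}|\le\rho_{ij}.
\end{equation}

Let $i_l:=(lm)\wedge t$ for $0\le l\le\lceil t/m\rceil$. A single subscript $l$ will refer to the block
$(i_{l-1},i_l]$. By Lemma \ref{lem:H}(a) and Fubini's theorem,
\[
U_l:=\Phi_l+\bH_l-(i_l-i_{l-1})R(w)
\]
are martingale differences, and
\begin{equation}\label{eq:decomp}
\sqrt t\,Z_t=\sum_lU_l-\bH_{0t}.
\end{equation}
By \eqref{eq:Rsmall}--\eqref{eq:Phicrude}, $|U_l|\le C(\rho_l+\sqrt m)$. Since $U_l$ is centred,
Lemma \ref{lem:basic}(a) gives $\E(e^{\theta U_l}\mid\F_{i_{l-1}})\le e^{C\theta^2m}$ for all $\theta\in\R$.
There are at most $2t/m$ blocks. Both terms in \eqref{eq:decomp} therefore have $L^q$-norm at most $C\sqrt{qt}$,
which is the first inequality. It also gives the second when $|w-w'|>1$, so from now on $\delta\le1$.

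\medskip\noindent\emph{Step 2: changing the width.} Let $r:=\delta^{-1/4}$. For a scale $s\ge\sqrt m$ define
\[
n_i:=\#\{k\in\K_i:\ S_k\le S_i+3rs+W\}.
\]
We claim that
\begin{equation}\label{eq:Hfine}
|\nabla\bH_{ij}|\le C\Big(\frac sr+\frac{\rho_{ij}^2}{rs}+\min\{\delta(n_i+n_j),\,rs\}\Big).
\end{equation}
If $\rho_{ij}>rs$, this follows from \eqref{eq:Hcrude}. Otherwise we split the levels into three sets.
\begin{itemize}
\item The levels with $|a-S_i|>2rs$ contribute at most $Cse^{-cr}\le Cs/r$, by Lemma \ref{lem:H}(c).
\item The other levels outside $\D_i\cup\D_j$ contribute at most $Crs\delta^{1/2}=Cs/r$, by Lemma \ref{lem:width}.
\item The remaining levels have measure at most $\min\{\delta(n_i+n_j),4rs\}$, and the integrand is bounded.
\end{itemize}
This proves \eqref{eq:Hfine}.

Now let $j-i\le m$, and let $\Lambda_{ij}$ be the number of record times of the path $S_i,\ldots,S_j$.
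For $a\notin\D_i$, the integrands of $\Phi_{ij}(w)$ and $\Phi_{ij}(w')$ can differ only if a position is open at time
$i$ and the next passage above $a+w$ occurs by time $j$ and lands in the strip. That passage is a record time, so
these levels have measure at most $\delta\Lambda_{ij}$. The integrands vanish outside $[S_i-W,S_i+\rho_{ij}]$. Treating
$\D_i$ and the case $\rho_{ij}>rs$ as above, we find that $|\nabla\Phi_{ij}|$ is at most the right side of
\eqref{eq:Hfine} plus $2\delta\Lambda_{ij}$.

\medskip\noindent\emph{Step 3: counting.} Take $s=\sqrt m$. We show that
\begin{equation}\label{eq:count}
\Big\|\sum_ln_{i_l}\Big\|_q\le Cq^2r^2\,t/\sqrt m.
\end{equation}
Suppose that $k$ is counted in some $n_{i_l}$, and let $l_0$ be the first index with $i_{l_0}\ge k$. Then
$k\in\K_{i_{l_0}}\cap[i_{l_0}-m,i_{l_0}]$. This set is known at time $i_{l_0}$, and its size has $L^q$-norm at most
$Cq\sqrt m$ by Lemma \ref{lem:basic}(f).

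A given $k$ in this set is counted in $n_{i_l}$, $l\ge l_0$, only if the level $S_k+1$ has not been exceeded on
$[i_{l_0},i_l]$ and $S_{i_l}\ge S_k-3r\sqrt m-W$. By Lemma \ref{lem:basic}(c), the number of such $l$ has conditional
$L^q$-norm at most $Cqr^2$ given $\F_{i_{l_0}}$. (The last, possibly shorter, block adds at most one.) The conditional
Minkowski inequality and summation over $l_0$ give \eqref{eq:count}.

\medskip\noindent\emph{Step 4: conclusion.} Put $U'_l:=\nabla\Phi_l+\nabla\bH_l$. By Step 2 and the inequality
$\min\{y,z\}^2\le yz$,
\[
(U_l')^2\le C\Big(\frac m{r^2}+\frac{\rho_l^4}{r^2m}+\delta^2\Lambda_l^2+\delta r\sqrt m\,(n_{i_{l-1}}+n_{i_l})\Big).
\]
Lemma \ref{lem:basic}(a),(e) and \eqref{eq:count} now yield
\begin{equation}\label{eq:qv}
\Big\|\sum_l(U'_l)^2\Big\|_q\le Cq^2t\,(r^{-2}+\delta^2+\delta r^3)\le Cq^2t\,\delta^{1/4}.
\end{equation}
Apply this with $t=m$. Since $\E U_1'=m\nabla R$, we obtain
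\begin{equation}\label{eq:Rfine}
|\nabla R|\le C\delta^{1/8}/\sqrt m.
\end{equation}
Hence \eqref{eq:qv} also holds with $\nabla U_l=U'_l-(i_l-i_{l-1})\nabla R$ in place of $U_l'$.

Burkholder's inequality \cite{burk} states that $\|\sum_l\xi_l\|_q\le(q-1)\|(\sum_l\xi_l^2)^{1/2}\|_q$ for martingale
differences $\xi_l$ and $q\ge2$. It gives $\|\sum_l\nabla U_l\|_q\le Cq^2\sqrt t\,\delta^{1/8}$. Next use
\eqref{eq:Hfine} with $s=\sqrt t$, the bound $n_0+n_t\le1+\#\K_t$, and Lemma \ref{lem:basic}(a),(f). This gives
$\|\nabla\bH_{0t}\|_q\le Cq\sqrt t\,\delta^{1/4}$. By \eqref{eq:decomp} and Step 1,
\[
\|\nabla Z_t\|_q\le C\min\{q^{1/2},\,q^2\delta^{1/8}\}\le C(q^{1/2})^{5/6}(q^2\delta^{1/8})^{1/6}
=Cq^{3/4}\delta^{1/48}.
\]
Finally, if $t<m$, then $B_t^\phi=0$ and $Z_t=-\sqrt t\,R$. Both inequalities then follow from \eqref{eq:Rsmall} and
\eqref{eq:Rfine}.
\end{proof}

The next lemma does not involve the price model. Its constants depend only on $A$, $\beta$ and $W$.

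\begin{lemma}\label{lem:select}
Let $A,\beta>0$, and let $v:[0,W]\to\R$ satisfy $|v(w)-v(w')|\le A|w-w'|^{3/4}$. Let $f_k=2^kv+\xi_k$ be random
functions on $\G_k$ such that
\begin{equation}\label{eq:noise}
\|\xi_k(w)-\xi_k(w')\|_q\le Aq^{3/4}|w-w'|^\beta,\qquad k\ge1,\ q\ge2,\ w,w'\in\G_k.
\end{equation}
If $\hat w_0=0$ and $\hat w_k$ has conditional law $\pi_{f_k}$ given $f_k$, then
\[
\sum_{k\ge0}2^k\,\E\big(\max v-v(\hat w_k)\big)\le C.
\]
\end{lemma}

\begin{proof}
For $f:\G_k\to\R$ let $V_k(f):=V_f([0,W))$. By induction along the tree, each $V_f(I)$ is convex and non-decreasing in
$f$ and commutes with adding constants. By the chain rule, the gradient of $V_k$ at $f$ is $\pi_f$. Also,
\[
\max f-\log2\sum_{d\ge0}\gamma_d^{-1}\le V_k(f)\le\max f.
\]

We first ignore the noise. Let $\Delta:=\max v-v$, and let $\pi_k:=\pi_{2^kv}=\pi_{-2^k\Delta}$ on $\G_k$. For $k\ge1$,
\[
V_k(-2^k\Delta)+2^{k-1}\!\int\Delta\,\dint\pi_k\le V_k(-2^{k-1}\Delta)\le V_{k-1}(-2^{k-1}\Delta)+C2^{-k/2}.
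\]
The first inequality is convexity. The second holds because $2^{k-1}\Delta$ oscillates by at most $C2^{-k/2}$ on each
interval of depth $2k-2$. For the same reason $\min_{\G_k}2^k\Delta\le C$, so $-C\le V_k(-2^k\Delta)\le0$. Summing over
$k$, we get
\begin{equation}\label{eq:telescope}
\sum_{k\ge1}2^k\int\Delta\,\dint\pi_k\le C.
\end{equation}

Now fix $k$. Let $\omega_d$ be the largest oscillation of $\xi_k$ on the grid points of a dyadic interval of depth $d$.
At such an interval, adding $\xi_k$ to the score changes $V(I')-V(I'')$ by at most $\omega_d$. The logarithm of the
logistic function is $1$-Lipschitz, so each of the two transition probabilities grows by a factor of at most
$e^{\gamma_d\omega_d}$. Thus
\[
\pi_{f_k}\le e^{\Gamma_k}\pi_k,\qquad\Gamma_k:=\sum_{d<2k}\gamma_d\omega_d.
\]
Let $\omega_j'$ be the largest absolute difference between the values of $\xi_k$ at the left endpoint and at the midpoint
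of an interval of depth $j$. Then $\omega_d\le2\sum_{d\le j<2k}\omega_j'$. By \eqref{eq:noise},
\[
\|\omega'_j\|_q\le\|\omega'_j\|_{q+j}\le C\,2^{j/(q+j)}(q+j)^{3/4}2^{-\beta j}.
\]
It follows that $\|\Gamma_k\|_q\le Cq^{3/4}$ for all $q\ge2$. Expanding the exponential gives $\E e^{\Gamma_k}\le C$.
Since $\pi_k$ is deterministic, $\E\Delta(\hat w_k)\le C\int\Delta\,\dint\pi_k$. Now \eqref{eq:telescope} and
$\Delta(0)\le C$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:calendar}]
Put $v:=J$ for score (I) and $v:=R$ for score (II), and let $\Delta:=\max v-v$. By Lemma \ref{lem:width}, $v$ is H\"older
continuous with exponent $3/4$.

\medskip\noindent\emph{Step 1: the scores satisfy \eqref{eq:noise} with $\beta=1/48$.} For (II) this is
Theorem \ref{thm:backtest}. For (I), let $t=4^k$. Then $|\xi_k|\le C\sqrt t$, and where $B^1_t>0$ we have
\[
\xi_k=\frac{Z_t^\phi-JZ_t^1}{B^1_t},\qquad B_t^1=\lambda+\frac{Z^1_t}{\sqrt t}.
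\]
Take distinct $w,w'\in\G_k$, at a distance $\delta\ge W/t$. Consider the event where $B_t^1\ge\frac12\inf\lambda$ at
both points. On this event,
\begin{align*}
|\nabla\xi_k|&=\frac{|\nabla(Z_t^\phi-JZ_t^1)-\xi_k(w')\nabla B_t^1|}{B_t^1(w)}\\
&\le C\Big(|\nabla Z_t^\phi|+|\nabla Z_t^1|+\delta^{3/4}\big(|Z_t^\phi(w')|+|Z_t^1(w')|\big)\Big).
\end{align*}
By the first inequality of Theorem \ref{thm:backtest}, the complement has probability at most $Ce^{-ct}$. Its
contribution to $\|\nabla\xi_k\|_q$ is at most $C\sqrt t\,e^{-ct/q}\le Cq^{3/4}t^{-1/4}\le Cq^{3/4}\delta^{1/4}$.
So Theorem \ref{thm:backtest} gives \eqref{eq:noise}.

\medskip\noindent\emph{Step 2: the cost of wrong widths.} Let $w_l$ be the width in force at time $l$. This is a
predictable process. Put
\[
\Xi:=\sum_{l\ge1}\Delta(w_l)\ind_{\{0\le S_l\le W+M+1\}}.
\]
Given $\F_{\sigma_k}$, the expected number of visits to $[0,W+M+1]$ during the $4^{k+1}$ steps after $\sigma_k$ is at most
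$C2^k$, by Lemma \ref{lem:basic}(d). After these steps, $\sigma_{k+1}$ occurs no later than the first passage above
$W+k+1$. By Lemma \ref{lem:basic}(c), this adds at most $C(k+1)^2$ expected visits. Since $\hat w_k$ is
$\F_{\sigma_k}$-measurable, Lemma \ref{lem:select} gives
\begin{equation}\label{eq:Xi}
\E\,\Xi\le C\sum_k2^k\,\E\Delta(\hat w_k)\le C.
\end{equation}
Every sale takes place at a price in $(0,W+M]$, so \eqref{eq:pseudo} follows.

\medskip\noindent\emph{Step 3: the cost of switching.} By Lemma \ref{lem:H}(a) and predictability,
\[
\M_t:=\sum_k\big[(F+H)_{t\wedge\sigma_{k+1}}-(F+H)_{t\wedge\sigma_k}\big](0,\hat w_k)
\]
is a martingale starting from $0$. In a completed epoch with $k\ge1$, both values of $H$ are within $Ce^{-ck}$ of
$H_\infty(\hat w_k)$, by Lemma \ref{lem:H}(b). In the initial epoch and in the current one they are bounded. Hence
\begin{equation}\label{eq:switch}
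\Big|\sum_{n:\,\hat L_n\le t}\hat\phi_n-\sum_{l=1}^tR(w_l)\ind_{\{S_l\in[0,1)\}}-\M_t\Big|\le C.
\end{equation}
This argument applies to any reward satisfying Assumption \ref{as:reward}, evaluated on the same trades.

\medskip\noindent\emph{Step 4: Theorem \ref{thm:main}.} Apply \eqref{eq:switch} to the reward $\phi-J^*$, for which
$R$ becomes $-\lambda\Delta$. With the corresponding martingale $\M$ we obtain
\begin{equation}\label{eq:pertrade}
\Big|\sum_{n:\,\hat L_n\le t}(\hat\phi_n-J^*)-\M_t\Big|\le C(1+\Xi).
\end{equation}
In particular, $\M_{t\wedge\hat L_n}$ is dominated by the integrable variable $C(n+\Xi)$. So $(\M_{\hat L_n})_n$ is a
centred martingale, and $|\E\sum_{j\le n}\hat\phi_j-nJ^*|\le C$. By Lemma \ref{lem:J}, we also have
$|\E\sum_{j\le n}\phi_j(a,w)-nJ(w)|\le C$ for all $(a,w)$. This proves \eqref{eq:regret}.

By \eqref{eq:switch}, $|\M_{\hat L_{n+1}}-\M_{\hat L_n}|\le C(1+\ell_{\hat L_{n+1}}(0)-\ell_{\hat L_n}(0))$. A passage below
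$0$ followed by a passage above $W$ forces a sale. So these increments are bounded in $L^2$, by
Lemma \ref{lem:basic}(c). The strong law for martingales and \eqref{eq:pertrade} give the almost sure convergence.

\medskip\noindent\emph{Step 5: Theorem \ref{thm:calendar}.} By \eqref{eq:switch} and \eqref{eq:Xi}, the expected reward of
the adaptive strategy up to time $t$ is within $C$ of $(\max R)\,\E\ell_t(0)$. By Lemma \ref{lem:H}(a), that of $(a,w)$ is
within $C$ of $R(w)\E\ell_t(a)$. It remains to prove that $|\E\ell_t(z)-\E\ell_t(0)|\le C$ for $|z|\le W$.

Take $w=0$. The number of visits to $[a+z,a+z+1)$ between two sales has bounded conditional mean. It therefore satisfies the
analogue of \eqref{eq:mix}, with a limit that does not depend on $a$. As in the proof of Lemma \ref{lem:H}(a), there is a
number $r_z$ such that $\ell_t(a+z)-r_z\ell_t(a)$ differs from a martingale by at most $C$. Thus
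\[
|\E\ell_t(a+z)-r_z\E\ell_t(a)|\le C\qquad\text{for all }a\in\R,\ t\ge1.
\]
Integrate over $|a|\le t^{2/3}$. By Lemma \ref{lem:basic}(a), each of the two expectations integrates to $t+o(t)$. Hence
$r_z=1$, and it remains to take $a=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $S'$ be the random walk with uniform steps on $[-1,1]$. Under $\P_\vartheta$, the price runs through
$S'_0,S'_1,\ldots$ and stays at each of these positions for an independent geometric time with parameter $\vartheta$.
The law of $S'$ does not depend on $\vartheta$.

For the strategy of width $w$ applied to $S'$, let $Q_1(w)$ be the limiting probability that a trade lasts one step, and
let $Q_2(w)$ be the limiting probability that its gain exceeds $3$. These limits exist by Lemma \ref{lem:J}. Gains lie
in $(w,w+2]$. Hence $Q_1(w)=0$ for $w\ge1$, $Q_2(w)=0$ for $w<1$, and $Q_2(4)=1$. For $w=0$, a one-step trade has
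positive probability after every sale, so $Q^*:=\sup Q_1>0$.

Take $u(g):=\frac12Q^*\ind_{\{g>3\}}$ and $p(d):=\ind_{\{d\ge2\}}$. Under $\P_\vartheta$,
\[
J(w)+1=\vartheta\,Q_1(w)+\tfrac12Q^*Q_2(w).
\]
Let the subscripts $\pm$ refer to $\vartheta=\frac12\pm\eps$, where $0<\eps\le\frac14$. Then
\begin{equation}\label{eq:test}
\Delta_+(w)\ge\eps Q^*\ind_{\{w\ge1\}},\qquad\Delta_-(w)\ge\eps Q^*\ind_{\{w<1\}}.
\end{equation}

In (a) put $K=2W$. In (b) we may assume $K\ge2W$. The constants below may depend on $K$. Let $\zeta$ be the number of
steps that $S'$ needs for $2n+1$ alternating passages above $K$ and below $-K$, beginning with an upward one. Every
rule has made $n$ sales by the time the price arrives at $S'_\zeta$.

Given $S'$ and the randomization, the widths $w^{(1)},\ldots,w^{(n)}$ are therefore functions of the first $\zeta$
geometric times. For a $K$-local rule they are functions only of those among them that are spent in $[-K,K]$. Indeed,
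$\phi$ depends on a duration only through whether it equals $1$, and staying longer at a price outside $[-K,K]$
changes neither the record nor the position.

By Lemma \ref{lem:basic}(b), $\E\min(\zeta,y)\le Cn\sqrt y$ for $y\ge1$. By Lemma \ref{lem:basic}(c), the expected number of
visits of $S'$ to $[-K,K]$ before $\zeta$ is at most $Cn$. So there is an event determined by $S'$, of probability at
least $1/2$, on which the number of relevant geometric times is at most $N$. Here $N=Cn^2$ in (a) and $N=Cn$ in (b).

The Kullback--Leibler divergence between the two geometric laws is at most $C\eps^2$. Choose $\eps=c/\sqrt N$ with $c$ small.
On the above event, Pinsker's inequality shows that the two conditional laws of $w^{(j)}$ given $S'$ differ by at most
$1/2$ in total variation, for each $j\le n$. Thus $\P_+(w^{(j)}\ge1)+\P_-(w^{(j)}<1)\ge1/4$. By \eqref{eq:test},
\[
\E_+\Delta_+(w^{(j)})+\E_-\Delta_-(w^{(j)})\ge\eps Q^*/4,\qquad j\le n.
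\]
Taking $j=n$ proves (a), and summing over $j$ proves (b).
\end{proof}

\section{Conclusions and future work}\label{sec:con}

In the trading model of \cite{lr}, the best constant thresholds in a compact set can be learned at a bounded total
cost. The long excursions of the price, which make trades rare, also supply the data.

Our benchmark is the one proposed in \cite{lr}. Thresholds that react to the current state of the chain may earn more,
and we prove nothing about competing with them. We have also made no attempt to obtain constants of practical size.

It would be interesting to know whether the plain maximizer of the backtest has uniformly bounded regret, or whether
some randomization is needed.

The proofs use bounded increments, global minorization and a known trend. Under long-memory volatility the backtest may
converge more slowly than $t^{-1/2}$, and the optimal order of the regret in that case is open.

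\end{document}
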